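\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\emp}{\varnothing}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\overline{x}}
\newcommand{\zeroun}{\left]0,1\right[}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
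\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Limit cycles of under-relaxed nonexpansive compositions\\
when the flow converges only weakly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Baillon, Combettes, and Cominetti proved that the limit cycles of
under-relaxed compositions of nonexpansive operators shrink to a fixed
point of their average, provided that the cycles are stable and that an
associated flow converges strongly. We prove an error bound, uniform in
time, which contains this theorem and also applies to flows that converge
only weakly. For two closed convex sets in an arbitrary Hilbert space, we
prove De Pierro's conjecture on limit cycles, with norm convergence at the
optimal first-order rate. We show that stability alone does not imply even
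weak convergence, and we determine exactly which residual vectors force
convergence in infinite dimension, both for nonexpansive operators and for
projectors.
\end{abstract}

\section{Introduction}

When nonexpansive operators with no common fixed point are applied in a
periodic order, the iterates typically approach a cycle. Even for
projectors, such cycles obey no variational principle once three sets are
involved \cite{BCC12}. A classical remedy is to under-relax the operators,
in the hope that the cycle will collapse onto a fixed point of their
average; see \cite{CEG83,DeP01} and the survey \cite{CZ18}. We study this
collapse in the following setting, which is in force throughout.

\begin{assumption}
\label{a:1}
Let $D\neq\emp$ be a closed convex set in a real Hilbert space $\HH$, let
$m\geq 2$, and, for $i\in I=\{1,\ldots,m\}$, let $T_i\colon D\to D$ be
nonexpansive. We write
\begin{equation}
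A_i=\Id-T_i,\qquad T=\frac1m\sum_{i\in I}T_i,\qquad
R^\eps=(\Id-\eps A_m)\circ\cdots\circ(\Id-\eps A_1),
\end{equation}
where $\eps\in\zeroun$, and we suppose that $S=\Fix T\neq\emp$.
\end{assumption}

Families indexed by $I$ are extended $m$-periodically. An
\emph{$\eps$-cycle} is a family $(z_i)_{i\in I}$ in $D$ such that
$z_i=z_{i-1}-\eps A_iz_{i-1}$ for every $i\in I$; it is determined by the
point $z_m\in\Fix R^\eps$. Given $y_0\in D$, consider the iteration
\begin{equation}
\label{e:iter}
y_0^\eps=y_0,\qquad(\forall n\geq 1)\quad
y_n^\eps=y_{n-1}^\eps-\eps A_ny_{n-1}^\eps.
\end{equation}
If $\eps$-cycles exist, there is one, called the \emph{limit cycle}
$(x_i^\eps)_{i\in I}$, such that $y^\eps_{km+i}\weakly x_i^\eps$ as
$k\to+\infty$ \cite[Theorem~5.22]{BC11}. The continuous counterpart of
\eqref{e:iter} is the \emph{flow}
\begin{equation}
\label{e:flow}
x(0)=y_0,\qquad(\forall t\geq 0)\quad x'(t)=Tx(t)-x(t).
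\end{equation}
This problem has a unique $C^1$ solution with values in $D$
\cite[Theorem~I.1.4]{Bre73}, and $x(t)$ converges weakly to a point of $S$
\cite{Bru75}, which we denote by $\xb$.

If the operators are the projectors onto closed convex sets
$(C_i)_{i\in I}$, then $S$ is the set of minimizers of
$\sum_{i\in I}d_{C_i}^2$. De Pierro \cite{DeP01} conjectured that the limit
cycles converge to such a minimizer as $\eps\to 0$. (As in
\cite{BCC14,CRW19}, we do not prescribe which minimizer. We do not discuss
his companion conjecture on variable relaxation parameters.) This is true
for affine subspaces of a Euclidean space \cite{CEG83} and for translates
of regular families of subspaces of a Hilbert space \cite{BE05}. For
nonexpansive operators, Baillon, Combettes, and Cominetti showed that the
weak cluster points of bounded families of cycles lie in $S$
\cite[Theorem~2.8]{BCC14}. Their main theorem on limit cycles
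\cite[Theorem~3.4]{BCC14} states that $x_i^\eps\to\xb$ under two
hypotheses: the stability condition
\begin{equation}
\label{e:stab}
(\forall z\in S)\quad\lim_{\eps\to 0}d_{\Fix R^\eps}(z)=0,
\end{equation}
and the strong convergence of the flow,
\begin{equation}
\label{e:strong}
\lim_{t\to+\infty}\|x(t)-\xb\|=0.
\end{equation}
They deduced the conjecture for two sets in finite dimension
\cite[Corollary~3.5]{BCC14}. Cominetti, Roshchina, and Williamson
\cite{CRW19} later disproved it with three compact convex sets in $\RR^3$,
for which \eqref{e:stab} fails.

The two hypotheses have a different status. Condition \eqref{e:stab} is
necessary if $x_m^\eps\to\xb$ is to hold for every $y_0$, as one sees by
taking $y_0\in S$. Condition \eqref{e:strong} can fail for gradient flows
\cite{Bai78}, and even for two intersecting cones
(Lemma~\ref{l:hundal}). When it fails, the orbit stays at a positive
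distance from $\xb$, and approximating it on bounded time intervals does
not locate the weak limit of \eqref{e:iter}. To our knowledge, even the
weak convergence of the limit cycles has remained open for two general
convex sets in infinite dimension.

The purpose of this paper is to find out when \eqref{e:strong} can be
dispensed with. Section~\ref{s:2} contains energy estimates which compare
\eqref{e:iter} with \eqref{e:flow}. In Section~\ref{s:3} we prove an
explicit error bound (Theorem~\ref{t:main}). It implies that, if some
$\eps$-cycles converge to a point $z\in S$, then
\begin{equation}
\varlimsup_{\eps\to 0}\|x_i^\eps-\xb\|\leq
2\Big(\varlimsup_{\eps\to 0}\kappa_\eps\Big)
\Big(\lim_{t\to+\infty}\|x(t)-z\|\Big),
\end{equation}
where $\kappa_\eps\in[0,1]$ measures how the operators change between $z$
and the cycle, and does not depend on $y_0$. The theorem of \cite{BCC14} is
the case in which the last factor vanishes. The other factor vanishes for
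several classes of operators, with no compactness or regularity
assumption. For two convex sets at distance $\gamma$ from each other we
obtain (Theorem~\ref{t:two})
\begin{equation}
\frac{\eps\gamma}{4}\leq\max_{i\in\{1,2\}}\|x_i^\eps-\xb\|
\leq 2\eps\big(d_S(y_0)+\gamma\big).
\end{equation}
In Section~\ref{s:4} we show that \eqref{e:strong} cannot simply be
deleted. This leads to a classification in terms of the \emph{residuals}
$a_i=z-T_iz$, which do not depend on $z\in S$. In infinite dimension, the
limit cycles converge for all nonexpansive families with given residuals
if and only if these vanish, and for all families of projectors with given
residuals if and only if $\RR a_1=\cdots=\RR a_m$
(Theorem~\ref{t:class}).

\medskip
\noindent{\bfseries Notation.}
We write $\scal{\cdot}{\cdot}$ for the scalar product, $\weakly$ for weak
convergence, $\to$ for norm convergence, and $B(w;\rho)$ for a closed ball.
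The distance to a set $C$ is $d_C$, with $d_\emp=+\infty$, and $P_C$ is the
projector onto a nonempty closed convex set $C$. The symbols $y_n^\eps$,
$x_i^\eps$, $x(t)$, and $\xb$ always refer to the same initial point $y_0$.

\section{Comparison of under-relaxed iterations with the flow}
\label{s:2}

The nonexpansiveness of $T_i$ is equivalent to
\begin{equation}
\label{e:coco}
(\forall(w,y)\in D^2)\quad
\scal{w-y}{A_iw-A_iy}\geq\frac12\|A_iw-A_iy\|^2.
\end{equation}
If $T_i$ is firmly nonexpansive, for instance a projector, the constant
$1/2$ can be replaced by $1$. Summing \eqref{e:coco} over $i$ with $w$ and
$y$ in $S$ shows that the residuals $a_i=A_iz$ are indeed independent of
$z\in S$. They satisfy $\sum_{i\in I}a_i=0$, and we set
\begin{equation}
\sigma=\bigg(\frac1m\sum_{i\in I}\|a_i\|^2\bigg)^{1/2}.
\end{equation}
Thus $\sigma=0$ if and only if the operators have a common fixed point, in
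which case $S=\bigcap_{i\in I}\Fix T_i$.

We shall bound the increments of the squared error by quantities which the
two dynamics dissipate. This principle is familiar from the error analysis
of the implicit Euler scheme \cite{NSV00}. Errors of order $\eps^3$ per
sweep in the squared distance also occur in the analysis of incremental
gradient methods \cite{MKR20}, and another comparison of explicit schemes
with flows, based on Kobayashi-type inequalities, is given in \cite{CP19}.
Our first lemma concerns a single sweep and involves no operators.

\begin{lemma}
\label{l:sweep}
Let $\eps>0$ and set $h=m\eps$. For every $i\in I$, let
$b_i\colon[0,h]\to\HH$ and $\varphi_i\colon[0,h]\to\RR$ be continuous, and
let $c_i\in\HH$. Let $u\colon[0,h]\to\HH$ satisfy
$u'=-(1/m)\sum_{i\in I}b_i$, and let $v_0,\ldots,v_m$ in $\HH$ satisfy
$v_i=v_{i-1}-\eps c_i$. Suppose that
\begin{equation}
\label{e:sweephyp}
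(\forall i\in I)(\forall t\in[0,h])\quad
\scal{u(t)-v_{i-1}}{b_i(t)-c_i}\geq\frac14\|b_i(t)-c_i\|^2-\varphi_i(t).
\end{equation}
Then
\begin{equation}
\|u(h)-v_m\|^2\leq\|u(0)-v_0\|^2
+\frac2m\sum_{i\in I}\int_0^h\varphi_i(t)\,dt
+\frac{2h^2\eps}{3}\sum_{i\in I}\|c_i\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Set $v(t)=v_0-(t/m)\sum_{j\in I}c_j$, so that $v(h)=v_m$. By
\eqref{e:sweephyp} and the inequality
$\scal{p}{q}\leq\|p\|^2+\|q\|^2/4$,
\begin{align}
\label{e:deriv}
\frac{d}{dt}\|u-v\|^2
&=\frac2m\sum_{i\in I}\big(\scal{v-v_{i-1}}{b_i-c_i}
-\scal{u-v_{i-1}}{b_i-c_i}\big)\nonumber\\
&\leq\frac2m\sum_{i\in I}\big(\|v-v_{i-1}\|^2+\varphi_i\big).
\end{align}
Now $v(t)-v_{i-1}=(\eps-t/m)\sum_{j<i}c_j-(t/m)\sum_{j\geq i}c_j$, and the
square of each of the $m$ coefficients has integral $m\eps^3/3$ over
$[0,h]$. The Cauchy--Schwarz inequality therefore gives
\[
\int_0^h\|v(t)-v_{i-1}\|^2dt\leq\frac{h^2\eps}{3}\sum_{j\in I}\|c_j\|^2,
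\]
and it remains to integrate \eqref{e:deriv}.
\end{proof}

Next we record the standard dissipation estimates, with the flow centered
at a fixed point of $T$ and the iteration centered at a cycle.

\begin{lemma}
\label{l:diss}
Let $y_0\in D$, $z\in S$, and $\eps\in\zeroun$, let $(z_i)_{i\in I}$ be an
$\eps$-cycle, and set
\begin{equation}
\label{e:center}
\begin{cases}
u(t)=x(t)-z,&b_i(t)=A_ix(t)-a_i,\\
v_n=y_n^\eps-z_n,&c_n=A_ny^\eps_{n-1}-A_nz_{n-1}.
\end{cases}
\end{equation}
Then $u'=-(1/m)\sum_{i\in I}b_i$, $v_n=v_{n-1}-\eps c_n$, and the following
hold.
\begin{enumerate}
\item\label{l:dissi}
$\|u\|$ is nonincreasing and
$(2/m)\sum_{i\in I}\int_0^{+\infty}\scal{u}{b_i}\,dt\leq\|u(0)\|^2$.
\item\label{l:dissii}
$(\|v_n\|)_{n\in\NN}$ is nonincreasing and
\[
\eps\sum_{n\geq 1}\|c_n\|^2\leq 2\eps\sum_{n\geq 1}\scal{v_{n-1}}{c_n}
\leq\frac{\|v_0\|^2}{1-\eps}.
\]
\item\label{l:dissiii}
If the operators $(T_i)_{i\in I}$ are firmly nonexpansive, then
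$\eps\sum_{n\geq 1}\|c_n\|^2\leq\|v_0\|^2$.
\item\label{l:dissiv}
$x_i^\eps-z_i$ does not depend on $i\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two identities follow from the definitions. Hence
$(\|u\|^2)'=-(2/m)\sum_{i\in I}\scal{u}{b_i}$, where each scalar product is
nonnegative by \eqref{e:coco}. This proves \ref{l:dissi}. Likewise,
\[
\|v_{n-1}\|^2-\|v_n\|^2=2\eps\scal{v_{n-1}}{c_n}-\eps^2\|c_n\|^2.
\]
Since $\|c_n\|^2\leq 2\scal{v_{n-1}}{c_n}$, the right-hand side is at least
$2\eps(1-\eps)\scal{v_{n-1}}{c_n}$. In the firmly nonexpansive case it is at
least $\eps(2-\eps)\|c_n\|^2$. Summation yields \ref{l:dissii} and
\ref{l:dissiii}. Finally, $v_n-v_{n-1}\to 0$ and
$v_{km+i}\weakly x_i^\eps-z_i$, which gives \ref{l:dissiv}.
\end{proof}

The proof of \cite[Proposition~3.3]{BCC14} bounds the distance between the
iteration and the flow at time $t$ by a multiple of $\eps t$, assuming that
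bounded cycles exist. The following bound grows like $\eps\sqrt{t}$ and
requires no cycles.

\begin{proposition}
\label{p:finite}
Let $y_0\in D$ and suppose that $h=m\eps\in\left]0,1/2\right]$. Then
\begin{equation}
(\forall k\in\NN)\quad
\|y^\eps_{km}-x(kh)\|\leq h\big(3d_S(y_0)+2\sigma\sqrt{kh}\big).
\end{equation}
\end{proposition}
\begin{proof}
Set $\Gamma=\eps\sum_{n=1}^{km}\|A_ny^\eps_{n-1}\|^2$. For
$0\leq l<k$, we apply Lemma~\ref{l:sweep} twice to $v_i=y^\eps_{lm+i}$ and
$c_i=A_iv_{i-1}$. First take $u=x(lh+\cdot)$, $b_i=A_iu$, and
$\varphi_i=0$. Then \eqref{e:sweephyp} follows from \eqref{e:coco}, and
summing over $l$ gives
\begin{equation}
\label{e:first}
\|y^\eps_{km}-x(kh)\|^2\leq\frac{2h^2}{3}\Gamma.
\end{equation}
Next take $u\equiv P_Sy_0$, $b_i\equiv a_i$, and
$\varphi_i\equiv\|a_i\|^2/4-\|c_i\|^2/8$. This time \eqref{e:sweephyp}
follows from \eqref{e:coco} and
$\|a_i-c_i\|^2\geq\|c_i\|^2/2-\|a_i\|^2$. Summing over $l$, we get
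\[
0\leq d_S^2(y_0)+\frac{kh\sigma^2}{2}
-\Big(\frac14-\frac{2h^2}{3}\Big)\Gamma.
\]
As $h\leq 1/2$, we have $\Gamma\leq 12d_S^2(y_0)+6kh\sigma^2$, and the
claim follows from \eqref{e:first}.
\end{proof}

\section{Convergence of limit cycles along weakly convergent flows}
\label{s:3}

To reach the limit cycles we need a bound which does not deteriorate with
time. We obtain it by comparing the centered trajectories $u$ and
$(v_n)_{n\in\NN}$ of \eqref{e:center}, for which the sequence
$(c_n)_{n\geq 1}$ is square summable. These trajectories are driven by
different translates of the graphs of the operators $A_i$, so that
\eqref{e:coco} no longer applies to their difference. We first quantify
this loss.

\subsection{Distortion of a nonexpansive operator}

\begin{definition}
Let $Q\colon D\to D$ be nonexpansive, set $A=\Id-Q$, and let
$(z,z')\in D^2$. The \emph{distortion} $\kappa_Q(z,z')\in[0,+\infty]$ is
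the infimum of the numbers $\kappa\geq 0$ such that, for every
$(w,y)\in D^2$, the vectors
\begin{equation}
\label{e:ubvc}
u=w-z,\quad b=Aw-Az,\quad v=y-z',\quad c=Ay-Az'
\end{equation}
satisfy
\begin{equation}
\label{e:dist}
\scal{u-v}{b-c}\geq\frac14\|b-c\|^2
-\kappa^2\big(\scal{u}{b}+\scal{v}{c}\big).
\end{equation}
\end{definition}

Since $\scal{u}{b}$ and $\scal{v}{c}$ are nonnegative, \eqref{e:dist} holds
for every real $\kappa\geq\kappa_Q(z,z')$. Although the definition is
global, the distortion can sometimes be bounded by inspecting $Q$ on a
single segment.

\begin{lemma}
\label{l:dist}
Let $Q\colon D\to D$ be nonexpansive and let $(z,z')\in D^2$.
\begin{enumerate}
\item\label{l:disti}
If $z=z'$ or $Q$ is affine, then $\kappa_Q(z,z')=0$.
\item\label{l:distii}
Let $\theta\in\left]0,1/2\right]$ and suppose that
$L=\menge{z+s(z'-z)}{|s|\leq 1/\theta}\subset D$. Suppose also that either
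\textup{(a)} $Q$ is isometric on $L$, or \textup{(b)} $Q$ is firmly
nonexpansive on $D$ and constant on $L$. Then
$\kappa_Q(z,z')\leq\sqrt{2\theta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the notation \eqref{e:ubvc}.

\ref{l:disti}: Apply \eqref{e:coco} for $A$ at the points $w$ and $y$ in the
first case, and at the points $(w+z')/2$ and $(y+z)/2$ in the second.

\ref{l:distii}: Set $\beta=1/2$ in case (a) and $\beta=1$ in case (b).
Consider the quadratic form
$\Psi\colon(p,q)\mapsto\scal{p}{q}-\beta\|q\|^2$ on $\HH^2$, with
associated symmetric bilinear form $[\cdot,\cdot]$. It is nonnegative on
differences of points of the graph of $A$. Set
\[
Z=(z,Az),\quad W=(z'-z,Az'-Az),\quad X=(u,b),\quad Y=(v,c).
\]
In both cases $\Psi(W)=0$ and $A$ is affine on $L$; in case (a) this is
because an isometry from a segment into a Hilbert space is affine. Thus the
graph of $A$ contains $Z+X$, $Z+W+Y$, and $Z+sW$ for $|s|\leq 1/\theta$.
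For $s=\pm 1/(2\theta)$, both $|s|$ and $|s+1|$ are at most $1/\theta$, and
hence
\[
0\leq\Psi(X-sW)=\Psi(X)-2s[X,W],\qquad
0\leq\Psi(Y-sW)=\Psi(Y)-2s[Y,W].
\]
Therefore $|[X,W]|\leq\theta\Psi(X)$ and $|[Y,W]|\leq\theta\Psi(Y)$. It
follows that
\[
0\leq\Psi(X-Y-W)=\Psi(X-Y)-2[X-Y,W]
\leq\Psi(X-Y)+2\theta\big(\Psi(X)+\Psi(Y)\big).
\]
Since $\beta\geq 1/4$, $\Psi(X)\leq\scal{u}{b}$, and
$\Psi(Y)\leq\scal{v}{c}$, we obtain \eqref{e:dist} with $\kappa^2=2\theta$.
\end{proof}

\subsection{Strong convergence under vanishing distortion}

Whenever $\eps$-cycles exist, we measure the error along the whole
trajectory and at its limit by
\begin{equation}
\Delta_\eps(y_0)=\max\Big\{\sup_{k\in\NN}\|y^\eps_{km}-x(km\eps)\|,\;
\max_{i\in I}\|x_i^\eps-\xb\|\Big\}.
\end{equation}
Here is our main result.

\begin{theorem}
\label{t:main}
Suppose that Assumption~\ref{a:1} holds, and let $y_0\in D$ and $z\in S$.
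For every $\eps\in\left]0,1/(2m)\right]$ such that $\Fix R^\eps\neq\emp$,
let $(z_i^\eps)_{i\in I}$ be any $\eps$-cycle and set
\begin{equation}
\delta_\eps=\max_{i\in I}\|z_i^\eps-z\|,\qquad
\kappa_\eps=\min\Big\{1,\max_{i\in I}\kappa_{T_i}(z,z^\eps_{i-1})\Big\}.
\end{equation}
Then, for every such $\eps$ and every $\tau\geq 0$,
\begin{equation}
\label{e:main}
\Delta_\eps(y_0)\leq 5\delta_\eps+2\kappa_\eps\|x(\tau)-z\|
+m\eps\big(4\|y_0-z\|+2\sigma\sqrt{\tau+1}\big).
\end{equation}
Now suppose that these cycles exist for all small $\eps$ and that
$z_m^\eps\to z$ as $\eps\to 0$. Then
\begin{equation}
\label{e:product}
\varlimsup_{\eps\to 0}\Delta_\eps(y_0)\leq
2\Big(\varlimsup_{\eps\to 0}\kappa_\eps\Big)
\Big(\lim_{t\to+\infty}\|x(t)-z\|\Big).
\end{equation}
In particular, $\Delta_\eps(y_0)\to 0$, and hence $x_i^\eps\to\xb$ for every
$i\in I$, in each of the following cases.
\begin{enumerate}
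\item\label{t:maini}
$x(t)\to z$ as $t\to+\infty$.
\item\label{t:mainii}
$\kappa_\eps\to 0$ as $\eps\to 0$. In this case $\Delta_\eps\to 0$ uniformly
on bounded subsets of $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eps$ and write $h=m\eps$, $\delta=\delta_\eps$, and
$\kappa=\kappa_\eps$. We use the notation \eqref{e:center} for the cycle
$(z_i^\eps)_{i\in I}$ and set $e_k=v_{km}-u(kh)$. By
Lemma~\ref{l:diss}\ref{l:dissiv},
$e_k\weakly(x_i^\eps-z_i^\eps)-(\xb-z)$ for every $i\in I$. Hence
\begin{equation}
\label{e:reduce}
\|y^\eps_{km}-x(kh)\|\leq\delta+\|e_k\|\quad\text{and}\quad
\|x_i^\eps-\xb\|\leq\delta+\varliminf_{k\to+\infty}\|e_k\|.
\end{equation}
We first show that, for every initial point $y_0\in D$,
\begin{equation}
\label{e:tail}
(\forall k\in\NN)\quad\|e_k\|\leq 4\delta+(2\kappa+h)\|y_0-z\|.
\end{equation}
Set $r=\|y_0-z\|$, so that $\|v_0\|\leq r+\delta$ and $\|e_0\|\leq\delta$.
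If $\kappa=1$, Lemma~\ref{l:diss} gives
$\|e_k\|\leq\|v_0\|+\|u(0)\|\leq 2r+\delta$, which suffices. If $\kappa<1$,
then \eqref{e:dist} holds with this $\kappa$ for each $T_i$ and the pair
$(z,z^\eps_{i-1})$. For every $l\in\NN$, we can therefore apply
Lemma~\ref{l:sweep} on $[lh,(l+1)h]$ to $u$ and $v_{lm},\ldots,v_{lm+m}$,
with
\[
\varphi_i=\kappa^2\big(\scal{u}{b_i}+\scal{v_{lm+i-1}}{c_{lm+i}}\big).
\]
We sum over $l<k$ and use
Lemma~\ref{l:diss}\ref{l:dissi}--\ref{l:dissii}. Since $\eps\leq 1/4$, this
yields
\begin{align*}
\|e_k\|^2
&\leq\delta^2+\kappa^2\bigg(\frac2m\sum_{i\in I}\int_0^{+\infty}
\scal{u}{b_i}\,dt+2\eps\sum_{n\geq 1}\scal{v_{n-1}}{c_n}\bigg)
+\frac{2h^2\eps}{3}\sum_{n\geq 1}\|c_n\|^2\\
&\leq\delta^2+\Big(\frac73\kappa^2+\frac89h^2\Big)(r+\delta)^2.
\end{align*}
Thus $\|e_k\|\leq\delta+(2\kappa+h)(r+\delta)$, and \eqref{e:tail} follows
because $2\kappa+h\leq 3$.

Now let $\tau\geq 0$, and set $k_0=\lceil\tau/h\rceil$ and
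$\omega=h(3r+2\sigma\sqrt{\tau+1})$. Since $\tau\leq k_0h\leq\tau+1$,
Proposition~\ref{p:finite} gives
\begin{equation}
\label{e:head}
(\forall k\leq k_0)\quad\|y^\eps_{km}-x(kh)\|\leq\omega.
\end{equation}
Let $k\geq k_0$. As $R^\eps$ is nonexpansive,
$\|y^\eps_{km}-(R^\eps)^{k-k_0}x(k_0h)\|\leq\omega$. We apply
\eqref{e:tail} with the initial point $x(k_0h)$ and recall that
$\|x(\cdot)-z\|$ is nonincreasing, to obtain
\[
\|e_k\|\leq\omega+4\delta+(2\kappa+h)\|x(k_0h)-z\|
\leq\omega+4\delta+2\kappa\|x(\tau)-z\|+hr.
\]
Together with \eqref{e:reduce} and \eqref{e:head}, this proves
\eqref{e:main}.

If $z_m^\eps\to z$, the cycle equations give successively
$z_1^\eps\to z,\ldots,z_{m-1}^\eps\to z$, so that $\delta_\eps\to 0$.
Letting first $\eps\to 0$ and then $\tau\to+\infty$ in \eqref{e:main} gives
\eqref{e:product}. The uniformity in \ref{t:mainii} follows from
\eqref{e:main} with $\tau=0$.
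\end{proof}

\begin{remark}
Under \eqref{e:stab} and \eqref{e:strong}, case \ref{t:maini} applies with
$z=\xb$ and $z_m^\eps=P_{\Fix R^\eps}\xb$, and we recover
\cite[Theorem~3.4]{BCC14}. Splitting the orbit at a large time is the idea
of the proof given there; see also \cite{Nev78} for the uniform
approximation of strongly convergent orbits. Case \ref{t:mainii} makes no
assumption on the flow and requires stability at only one point of $S$. By
Lemma~\ref{l:dist}, it applies whenever $z$ and the cycles which converge to
it lie in an affine subspace, $V\subset D$ is a neighborhood of $z$ in that
subspace, and each $T_i$ is affine, or isometric on $V$, or firmly
nonexpansive and constant on $V$.
\end{remark}

In the next two corollaries, neither \eqref{e:stab} nor \eqref{e:strong} is
assumed.

\begin{corollary}
\label{c:consistent}
Suppose that $\bigcap_{i\in I}\Fix T_i\neq\emp$, and let $y_0\in D$ and
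$\eps\in\left]0,1/(2m)\right]$. Then $\Delta_\eps(y_0)\leq m\eps\,d_S(y_0)$.
\end{corollary}
\begin{proof}
Take $z=z_1^\eps=\cdots=z_m^\eps=P_Sy_0$. Then $\delta_\eps=0$ and, by
Lemma~\ref{l:dist}\ref{l:disti}, $\kappa_\eps=0$. Now use \eqref{e:reduce}
and \eqref{e:tail}.
\end{proof}

To produce cycles in the inconsistent case, we note that, for every family
$(w_i)_{i\in I}$ in $\HH$, the vectors
\begin{equation}
\label{e:periodic}
\zeta_i=\frac{\sum_{l=0}^{m-1}(1-\eps)^lw_{i-l}}{\sum_{l=0}^{m-1}(1-\eps)^l}
\quad\text{satisfy}\quad\zeta_i=(1-\eps)\zeta_{i-1}+\eps w_i.
\end{equation}

\begin{corollary}
\label{c:aligned}
Suppose that $D=\HH$ and $\sigma>0$, let $U$ be the span of the residuals,
and let $z\in S$. Suppose that one of the following holds.
\begin{enumerate}
\item\label{c:alignedi}
For some $\rho>0$, each $T_i$ is firmly nonexpansive and constant on
$z+(U\cap B(0;\rho))$.
\item\label{c:alignedii}
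Each $T_i$ is a projector, $\RR a_1=\cdots=\RR a_m$, and
$\rho=\min_{i\in I}\|a_i\|$.
\end{enumerate}
If $0<m\eps\leq\min\{1/2,\rho/(4\sigma)\}$, then $\eps$-cycles exist and
\begin{equation}
(\forall y_0\in\HH)\quad\Delta_\eps(y_0)\leq
12m\eps\sigma+4\Big(m\eps+\sqrt{m\eps\sigma/\rho}\Big)\|y_0-z\|.
\end{equation}
\end{corollary}
\begin{proof}
A projector $T_i$ is constant on the half-line
$\menge{T_iz+sa_i}{s\geq 0}=\menge{z+sa_i}{s\geq-1}$. Hence
\ref{c:alignedii} implies \ref{c:alignedi}. Assume \ref{c:alignedi}, set
$h=m\eps$, and define $(\zeta_i)_{i\in I}$ in $U$ by \eqref{e:periodic} with
$w_i=-a_i$. Since the residuals sum to zero and
$1/2\leq 1-h\leq(1-\eps)^l\leq 1$ for $0\leq l<m$,
\[
\|\zeta_i\|\leq\frac2m\bigg\|\sum_{l=0}^{m-1}
\big(1-(1-\eps)^l\big)a_{i-l}\bigg\|\leq 2h\sigma\leq\frac{\rho}{2}.
\]
Therefore $T_i(z+\zeta_{i-1})=z-a_i$, and $(z+\zeta_i)_{i\in I}$ is an
$\eps$-cycle with $\delta_\eps\leq 2h\sigma$.
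Lemma~\ref{l:dist}\ref{l:distii} with $\theta=2h\sigma/\rho$ gives
$\kappa_\eps\leq 2\sqrt{h\sigma/\rho}$. We conclude by \eqref{e:main} with
$\tau=0$.
\end{proof}

\subsection{The optimal rate for two convex sets}

If $m=2$, then $a_2=-a_1$. Corollaries~\ref{c:consistent} and
\ref{c:aligned} thus prove De Pierro's conjecture for two sets in every
Hilbert space, with an error $O(\sqrt{\eps})$. We can do better, because
passing from a point of $S$ to a cycle multiplies both residuals by the same
factor, and this factor can be absorbed in a change of time.

\begin{theorem}
\label{t:two}
In Assumption~\ref{a:1}, let $D=\HH$ and $m=2$, and let $T_1$ and $T_2$ be
the projectors onto nonempty closed convex sets $C_1$ and $C_2$. Set
$\gamma=\inf\|C_1-C_2\|$, and let $y_0\in\HH$ and $\eps\in\zeroun$. Then
$\eps$-cycles exist and
\begin{equation}
\label{e:two}
\frac{\eps\gamma}{4}\leq\max_{i\in\{1,2\}}\|x_i^\eps-\xb\|
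\leq 2\eps\big(d_S(y_0)+\gamma\big).
\end{equation}
The same upper bound holds for
$\sup_{k\in\NN}\|y^\eps_{2k}-x(4k\eps/(2-\eps))\|$.
\end{theorem}
\begin{proof}
Set $z=P_Sy_0$, $d=\|y_0-z\|$, $p_i=T_iz$, and $\lambda=2/(2-\eps)$. The
vector $a_i=z-p_i$ is normal to $C_i$ at $p_i$, and $p_2-p_1=2a_1=-2a_2$.
Hence $\scal{w_2-w_1}{p_2-p_1}\geq\|p_2-p_1\|^2$ for all
$(w_1,w_2)\in C_1\times C_2$, which shows that $\|a_i\|=\gamma/2$. Define
\[
z_{i-1}=p_i+\lambda a_i=z+(\lambda-1)a_i.
\]
Then $A_iz_{i-1}=\lambda a_i$. Since $\eps\lambda=2(\lambda-1)$, we get
$z_{i-1}-\eps A_iz_{i-1}=z-(\lambda-1)a_i=z_i$. Thus $(z_1,z_2)$ is an
$\eps$-cycle with midpoint $z$, and
\[
\delta=\|z_i-z\|=\frac{\eps\gamma}{2(2-\eps)}
\in\Big[\frac{\eps\gamma}{4},\frac{\eps\gamma}{2}\Big].
\]
By Lemma~\ref{l:diss}\ref{l:dissiv}, $\|x_1^\eps-x_2^\eps\|=2\delta$, which
gives the lower bound in \eqref{e:two}.

Define $v_n$ and $c_n$ as in \eqref{e:center}, but set
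\[
u(t)=x(\lambda t)-z\quad\text{and}\quad
b_i(t)=\lambda\big(A_ix(\lambda t)-a_i\big).
\]
Then $u'=-(b_1+b_2)/2$, and firm nonexpansiveness gives
$(\|u\|^2)'\leq-(\|b_1\|^2+\|b_2\|^2)/\lambda$. Hence
\begin{equation}
\label{e:b2}
\int_0^{+\infty}\big(\|b_1\|^2+\|b_2\|^2\big)dt\leq\lambda d^2\leq 2d^2.
\end{equation}
Let $t\geq 0$, let $n\geq 1$ be congruent to $i$ modulo $2$, and write
$w=x(\lambda t)$ and $y=y^\eps_{n-1}$. Then
\[
u(t)-v_{n-1}=T_iw-T_iy+\lambda^{-1}b_i(t)-c_n\quad\text{and}\quad
b_i(t)-c_n=\lambda A_iw-A_iy.
\]
The vectors $\lambda A_iw$ and $A_iy$ are normal to $C_i$ at $T_iw$ and
$T_iy$, respectively, so that $\scal{T_iw-T_iy}{b_i(t)-c_n}\geq 0$. Since
$\lambda^{-1}=1-\eps/2$, we deduce that
\[
\scal{u-v_{n-1}}{b_i-c_n}
\geq\|b_i-c_n\|^2-\frac{\eps}{2}\scal{b_i}{b_i-c_n}
\geq\frac14\|b_i-c_n\|^2-\frac{\eps^2}{12}\|b_i\|^2.
\]
We can thus apply Lemma~\ref{l:sweep} to each sweep, with $h=2\eps$ and
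$\varphi_i=\eps^2\|b_i\|^2/12$. By \eqref{e:b2} and
Lemma~\ref{l:diss}\ref{l:dissiii}, the vectors $e_k=v_{2k}-u(2k\eps)$ satisfy
\[
\|e_k\|^2\leq\delta^2+\frac{\eps^2d^2}{6}+\frac{8\eps^2}{3}(d+\delta)^2
\leq\big(\delta+2\eps(d+\delta)\big)^2.
\]
Moreover, $e_k\weakly(x_i^\eps-z_i)-(\xb-z)$. Therefore
$\|y^\eps_{2k}-x(2k\eps\lambda)\|$ and $\|x_i^\eps-\xb\|$ are at most
$2\delta+2\eps(d+\delta)\leq 2\eps d+4\delta\leq 2\eps(d+\gamma)$.
\end{proof}

\begin{remark}
The only hypothesis on the two sets is that $S\neq\emp$, and it is necessary
for the existence of a cycle. Indeed, if $(z_1,z_2)$ is an $\eps$-cycle, then
$a=A_1z_2=-A_2z_1$, and the midpoint $z=(z_1+z_2)/2$ equals both
$T_1z_2+(1-\eps/2)a$ and $T_2z_1-(1-\eps/2)a$. Hence $T_1z=T_1z_2$,
$T_2z=T_2z_1$, and $Tz=z$.
\end{remark}

\section{Divergence of limit cycles under stability}
\label{s:4}

We now show that, for all residuals not covered by
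Corollary~\ref{c:consistent} or Corollary~\ref{c:aligned}\ref{c:alignedii},
the limit cycles can diverge even though \eqref{e:stab} holds. We rely on
Hundal's theorem \cite{Hun04} (see also \cite{BMR04}): there exist closed
convex cones $K_1$ and $K_2$ in $\ell^2$, with $K_1\cap K_2=\{0\}$, and a
sequence of alternating projections onto $K_1$ and $K_2$ which does not
converge to $0$ in norm. We first transfer this behavior to the flow. A
transfer in the opposite direction, from a flow to the proximal point
algorithm, was used by G\"uler \cite{Gul91}.

\begin{lemma}
\label{l:hundal}
Let $\KK$ be an infinite-dimensional real Hilbert space. There exist closed
convex cones $K_1$ and $K_2$ in $\KK$ with $K_1\cap K_2=\{0\}$, a unit vector
$u_0\in\KK$, and $r\in\left]0,1/2\right]$ such that the flow of
$(P_{K_1}+P_{K_2})/2$ started at $u_0$ has norm at least $2r$ at all times.
\end{lemma}
\begin{proof}
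Embed Hundal's cones in $\KK$, and let $y_1=P_{K_1}y_0$, $y_2=P_{K_2}y_1$,
and so on, be his sequence. We have
$\|y_n-y_{n-1}\|^2\leq\|y_{n-1}\|^2-\|y_n\|^2$, and $\|y_n\|$ decreases to
some $\alpha>0$. After discarding an even number of terms, we may assume that
$\sum_{n\geq 1}\|y_n-y_{n-1}\|^2\leq\alpha^2/12$. Let $x$ be the flow started
at $y_0$. Lemma~\ref{l:sweep} with $m=2$, $\eps=1$, and $\varphi_i=0$ gives,
as in \eqref{e:first},
\[
(\forall k\in\NN)\quad
\|x(2k)-y_{2k}\|^2\leq\frac83\cdot\frac{\alpha^2}{12}\leq\frac{\alpha^2}{4}.
\]
Since $\|x(\cdot)\|$ is nonincreasing, $\|x(t)\|\geq\alpha/2$ for every
$t\geq 0$. By positive homogeneity, we can take $u_0=y_0/\|y_0\|$ and
$r=\alpha/(4\|y_0\|)$.
\end{proof}

The next construction borrows from \cite{CRW19} the device of a convex set
whose fibers alternate above a convergent sequence of extreme points. In
\cite{CRW19} this makes the unique cycle oscillate. Here every fiber contains
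a copy of $S$, so that stability holds, and the alternation acts only on
orbits which stay away from $S$.

\begin{proposition}
\label{p:counter}
Suppose that $\HH$ is infinite-dimensional, and let $(a_i)_{i\in I}$ be
vectors in $\HH$, not all zero, with $\sum_{i\in I}a_i=0$. Then there exist
firmly nonexpansive operators $T_i\colon\HH\to\HH$ and $y_0\in\HH$ such that
the following hold.
\begin{enumerate}
\item\label{p:counteri}
$S$ is a compact segment and the residuals are $(a_i)_{i\in I}$.
\item\label{p:counterii}
$\eps$-cycles exist for every $\eps\in\zeroun$, and \eqref{e:stab} holds.
\item\label{p:counteriii}
$x_m^\eps$ has no weak limit as $\eps\to 0$.
\end{enumerate}
Unless $\RR a_1=\cdots=\RR a_m$, the operators can be chosen to be
projectors onto closed convex sets.
\end{proposition}
\begin{proof}
Let $U$ be a finite-dimensional subspace, of dimension at least $2$, which
contains $(a_i)_{i\in I}$. Identify $\HH$ with the orthogonal product
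$U\times\KK\times\RR$, take $K_1$, $K_2$, $u_0$, and $r$ from
Lemma~\ref{l:hundal}, and set $p_i=-a_i$.

\smallskip\noindent
\emph{Step 1: cycles in $U$.}
We shall choose $j\in I$, $p\in U$, and a unit vector $\nu\in U$. Given these,
let $G$ be the closed unit ball of $U$ centered at $o=p-\nu$ and, with
$\mu=1-\eps$ and $N=\sum_{l=0}^{m-2}\mu^l$, set
\begin{equation}
g(\eps)=\frac1N\bigg(\sum_{l=0}^{m-1}\mu^lp_{j-1-l}-\mu^{m-1}p\bigg)
\quad\text{and}\quad q(\eps)=P_Gg(\eps).
\end{equation}
Note that $g$ does not depend on $\nu$ and that $g(0)=-p/(m-1)$. There are
two cases.
\begin{itemize}
\item
The vectors $(a_i)_{i\in I}$ span a space of dimension at least $2$. Choose
$j$ with $a_j\neq 0$, and set $p=p_j$ and $\nu=a_j/\|a_j\|$. Then
$g(0)=p+ma_j/(m-1)\notin G$, and the component of $Ng(\eps)$ orthogonal to
$\nu$ is a nonzero polynomial in $\mu$.
\item
They span a line $\RR e$. Choose any $j$, with $a_j=0$ if possible, and set
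$p=0$. Then $Ng(\eps)=\pi(\mu)e$ for a nonzero real polynomial $\pi$.
Replacing $e$ by $-e$ if necessary, we have $\pi(1-\eps)>0$ for small
$\eps>0$. Choose $\nu\notin\RR e$ with $\scal{\nu}{e}>0$, and note that
$\scal{\cdot}{\nu}\leq 0$ on $G$.
\end{itemize}
In both cases, $p$ and $o$ lie in $\RR\nu$, $P_G0=P_Gg(0)=p$, and
$g(\eps)\notin G\cup\RR\nu$ for small $\eps>0$. For such $\eps$, the point
$q(\eps)$ lies on the boundary sphere of $G$ and differs from $p$, while
$q(\eps)\to p$ as $\eps\to 0$. We can therefore fix $\eps_n\downarrow 0$, with
$m\eps_n\leq r$, such that the points $q_n=q(\eps_n)$ lie on this sphere, are
pairwise distinct, and differ from $p$.

Define operators on $U$ by $F_j=P_G+p_j-p$ and $F_i\equiv p_i$ for $i\neq j$,
so that $F_i0=p_i$ for every $i\in I$. For $\eps\in\zeroun$, define
$(\zeta_i^\eps)_{i\in I}$ by \eqref{e:periodic} with $w_j=q(\eps)+p_j-p$ and
$w_i=p_i$ for $i\neq j$. Then
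\[
\zeta^\eps_{j-1}=\frac{Ng(\eps)+\mu^{m-1}q(\eps)}{N+\mu^{m-1}}
\]
lies between $g(\eps)$ and its projection onto $G$. Hence
$P_G\zeta^\eps_{j-1}=q(\eps)$, and $(\zeta_i^\eps)_{i\in I}$ is an
$\eps$-cycle for $(F_i)_{i\in I}$. Since $w_j\to p_j$ and
$\sum_{i\in I}p_i=0$, we have $\zeta_i^\eps\to 0$ as $\eps\to 0$.

\smallskip\noindent
\emph{Step 2: the operators.}
The set $E=\{p\}\cup\menge{q_n}{n\text{ even}}$ is compact. For odd $n$ we
have $d_E(q_n)>0$, and we define an affine function on $U$ by
\[
f_n(\xi)=1+\frac{2\scal{\xi-q_n}{q_n-o}}{d_E^2(q_n)}.
\]
Then $f_n\leq 1$ on $G$ and $f_n(q_n)=1$. On the boundary sphere,
$f_n(\xi)=1-\|\xi-q_n\|^2/d_E^2(q_n)$, so that $f_n\leq 0$ on $E$. Consider
the bounded closed convex set
\begin{equation}
\label{e:C}
C=\menge{(\xi,u,s)\in G\times B(0;1)\times[0,1]}
{\|u\|+s+f_n(\xi)\leq 2\;\text{for every odd}\;n}.
\end{equation}
Set $Q_j=\Id$ on $\KK$. If $m\geq 3$, let two of the operators
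$(Q_i)_{i\neq j}$ be $P_{K_1}$ and $P_{K_2}$, and let the others be $\Id$. If
$m=2$, let the remaining operator be $(P_{K_1}+P_{K_2})/2$. In either case
$\bigcap_{i\neq j}\Fix Q_i=\{0\}$. Define
\begin{equation}
T_j=P_C+(p_j-p,0,0)\quad\text{and}\quad
(\forall i\neq j)\quad T_i\colon(\xi,u,s)\mapsto(p_i,Q_iu,s).
\end{equation}
These operators are firmly nonexpansive. Unless $\RR a_1=\cdots=\RR a_m$, we
have $m\geq 3$ and $p=p_j$, and they are projectors.

Since $C\subset G\times\KK\times\RR$, we have $P_C(\xi,u,s)=(P_G\xi,u,s)$
whenever the latter point lies in $C$. Consequently, for $\|u\|\leq 1$ and
$s\in[0,1]$,
\begin{equation}
\label{e:split}
\big(u=0\;\text{ or }\;s=0\;\text{ or }\;P_G\xi\in E\big)
\quad\Rightarrow\quad T_j(\xi,u,s)=(F_j\xi,Q_ju,s).
\end{equation}
Thus $T_i(0,0,s)=(p_i,0,s)$ for every $i\in I$ and $s\in[0,1]$. These points
$(0,0,s)$ therefore belong to $S$, and the residuals are $(a_i)_{i\in I}$.
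Conversely, if $(\xi,u,s)\in S$, then $T_i(\xi,u,s)=(\xi+p_i,u,s)$ for every
$i\in I$. The indices $i\neq j$ give $\xi=0$ and $u=0$, and the index $j$
gives $s\in[0,1]$. This proves \ref{p:counteri}. By \eqref{e:split},
$(\zeta_i^\eps,0,s)_{i\in I}$ is an $\eps$-cycle for every $s\in[0,1]$, which
proves \ref{p:counterii}.

\smallskip\noindent
\emph{Step 3: the limit cycles.}
Fix $n$, and write $\eps=\eps_n$ and $\zeta_i=\zeta_i^\eps$. Let
$(u_k)_{k\in\NN}$ be the iteration \eqref{e:iter} for $(Q_i)_{i\in I}$ started
at $u_0$; its norms are nonincreasing. The flow of this family is that of
Lemma~\ref{l:hundal}, up to a linear change of time. Hence
Corollary~\ref{c:consistent} gives
\begin{equation}
\label{e:lower}
(\forall k\in\NN)\quad 1\geq\|u_k\|\geq 2r-m\eps\geq r.
\end{equation}
Let $(\xi_k,\widetilde{u}_k,s_k)_{k\in\NN}$ be the iteration for
$(T_i)_{i\in I}$ started at $(\zeta_0,u_0,1)$. We apply Lemma~\ref{l:diss} to
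it, with the cycle $(\zeta_i,0,0)_{i\in I}$. Then
$v_k=(\xi_k-\zeta_k,\widetilde{u}_k,s_k)$, $c_k\to 0$, and, by
Lemma~\ref{l:diss}\ref{l:dissiv}, $(s_k)_{k\in\NN}$ has a limit
$\overline{s}_n$.

If $n$ is even, then $P_G\zeta_{j-1}=q_n\in E$. By \eqref{e:split} and
induction, the iterates are $(\zeta_k,u_k,1)$, and $\overline{s}_n=1$.

Now let $n$ be odd. By \eqref{e:split}, the iteration started at
$(\zeta_0,u_0,0)$ is $(\zeta_k,u_k,0)_{k\in\NN}$. Each step being
nonexpansive,
\begin{equation}
\label{e:fejer}
(\forall k\in\NN)\quad\|\widetilde{u}_k-u_k\|^2+s_k^2\leq 1.
\end{equation}
For $k+1\not\equiv j\pmod m$, the first component of $c_{k+1}$ is
$\xi_k-\zeta_k$. Since $c_k\to 0$ and $v_{k+1}-v_k\to 0$, it follows that
$\xi_k-\zeta_k\to 0$ along all the integers. For $k+1\equiv j\pmod m$, the
definition of $c_{k+1}$ gives
\[
P_C(\xi_k,\widetilde{u}_k,s_k)=(q_n,0,0)+v_k-c_{k+1}.
\]
Along these indices, the distance from $(q_n,\widetilde{u}_k,s_k)$ to $C$
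therefore tends to $0$. As $f_n(q_n)=1$, the $n$th constraint in \eqref{e:C}
yields $\varlimsup\|\widetilde{u}_k\|\leq 1-\overline{s}_n$ along the same
indices. If $\overline{s}_n\geq 1-r/2$, then \eqref{e:lower} and
\eqref{e:fejer} imply that $r^2/4+\overline{s}_n^2\leq 1$. In any event,
\[
\overline{s}_n\leq\max\Big\{1-\frac r2,\sqrt{1-r^2/4}\Big\}
\leq 1-\frac{r^2}{8}.
\]

Finally, set $y_0=(0,u_0,1)$. This point is at distance
$\|\zeta_0^{\eps_n}\|$ from the initial point used above. By
nonexpansiveness, the last coordinate of $x_m^{\eps_n}$ differs from
$\overline{s}_n$ by at most $\|\zeta_0^{\eps_n}\|$, which tends to $0$. It
thus tends to $1$ along even $n$, while its upper limit along odd $n$ is at
most $1-r^2/8$. This proves \ref{p:counteriii}.
\end{proof}

In particular, \eqref{e:strong} cannot be removed from
\cite[Theorem~3.4]{BCC14} for three projectors or for two firmly nonexpansive
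operators, and the right-hand side of \eqref{e:product} cannot be replaced by
$0$. Combining this with Section~\ref{s:3}, we obtain the announced
classification.

\begin{theorem}
\label{t:class}
Suppose that $D=\HH$ is infinite-dimensional, and let $(a_i)_{i\in I}$ be
vectors in $\HH$ with $\sum_{i\in I}a_i=0$. Let $\mathcal{F}$ be the class of
all families of nonexpansive operators (respectively, of projectors onto
closed convex sets) which satisfy Assumption~\ref{a:1} and have residuals
$(a_i)_{i\in I}$. Then the following are equivalent.
\begin{enumerate}
\item\label{t:classi}
$a_1=\cdots=a_m=0$ (respectively, $\RR a_1=\cdots=\RR a_m$).
\item\label{t:classii}
For every family in $\mathcal{F}$, $\eps$-cycles exist for all small $\eps$
and, for every $y_0\in\HH$ and $i\in I$, $x_i^\eps\to\xb$ as $\eps\to 0$.
\item\label{t:classiii}
For every family in $\mathcal{F}$ which satisfies \eqref{e:stab} and every
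$y_0\in\HH$, $x_m^\eps$ converges weakly as $\eps\to 0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication \ref{t:classi}$\Rightarrow$\ref{t:classii} follows from
Corollary~\ref{c:consistent} if the residuals vanish, and from
Corollary~\ref{c:aligned}\ref{c:alignedii} otherwise. The implication
\ref{t:classii}$\Rightarrow$\ref{t:classiii} is clear, and
\ref{t:classiii}$\Rightarrow$\ref{t:classi} follows from
Proposition~\ref{p:counter}.
\end{proof}

\end{document}
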